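# SUFFICIENT CONDITIONS AND CRITICAL GROUPS FOR DEGENERATE ELLIPTIC PROBLEMS OF OPTIMAL CONTROL IN ORLICZ–SOBOLEV SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study critical points of $J(f)=\int_\Omega M(|\nabla f|)\,dx+\int_\Omega v(x,u,f)\,dx$ on a smooth bounded domain of $\mathbf R^n$. Here $u$ solves a linear elliptic Dirichlet problem with right-hand side $f$, and the N-function $M$ degenerates at the origin. The model is $M(t)=t^p/p$ with any $p>2$ and any $n\ge2$, where $v$ is subcritical if $p\le n$. Neither $f$ nor the right-hand side $g$ of its Euler equation is required to have a sign.

The deciding object is the *flat set*, where $\nabla f$, $g$ and $\nabla g$ all vanish. If $v_{ff}\ge0$ there, quadratic growth in $L^2$ is equivalent to $L^2$-coercivity of the second variation. If $v_{ff}>0$ there, the Morse index is finite, $J$ reduces locally to a function of finitely many variables, and a nondegenerate critical point has the classical critical groups. These last three conclusions also hold at every solution of the Dirichlet problem for $-\Delta_pf=|f|^{q-2}f$ when $\max\{p,n\}<q<p^*$.

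An example with polynomial data shows that, without a condition on the flat set, a coercive second variation does not imply a local minimum.

*AMS Subject Classification:* 49K27, 49K20, 35J92, 58E05.

## 1. Preliminaries

**1.1. The N-function and its Orlicz–Sobolev space.** Let $\Omega\subset\mathbf R^n$, $n\ge2$, be a smooth bounded domain. Let $M$ be an N-function of class $C^2$ with
$$M''(0)=0,\qquad 1\le tM''(t)/M'(t)\le\ell\quad(t>0).$$
Put $F(\xi)=M(|\xi|)$ and $a(t)=M'(t)/t$, with $a(0)=0$. The function $a$ is nondecreasing and doubling, and $M(t)\le a(t)t^2\le(\ell+1)M(t)$. Moreover
$$a(|\xi|)I\le D^2F(\xi)\le\ell a(|\xi|)I,\qquad \int_0^1(1-s)D^2F(\xi+s\eta)\,ds\ge c\,a(|\xi|+|\eta|)I.\tag{1.1}$$
The last inequality holds because $|\xi+s\eta|\ge(|\xi|+|\eta|)/16$ on at least half of $[0,\frac12]$.

The space $X=W_0^1L_M^*(\Omega)$ is reflexive, is contained in $H_0^1(\Omega)$, and contains $C_c^\infty(\Omega)$ densely. We write $\tau_M$ for the topology of the Orlicz norm $\|\cdot\|_M$, which involves no derivatives.

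**1.2. The optimization problem.** Let $A$ be a second order uniformly elliptic operator with smooth coefficients whose Dirichlet problem is uniquely solvable. Write $u=Rf$ for the solution of $Au=f$, $u|_{\partial\Omega}=0$. Both $R$ and its adjoint $R^*$ map $L^r$ continuously into $W^{2,r}$ for $1<r<\infty$. We consider
$$J(f)=\int_\Omega M(|\nabla f|)\,dx+\int_\Omega v(x,Rf,f)\,dx,\tag{1.2}$$
where $v,v_u,v_f\in C^1(\overline\Omega\times\mathbf R^2)$. One of the following is always assumed.

**(E1)** $M(t)\ge ct^p$ for large $t$, with $p>n$.

**(E2)** $M(t)=t^p/p$ with $2<p\le n$, and $|D^2_{(u,f)}v|\le C(1+|u|+|f|)^{\kappa-2}$ for some $\kappa\in(p,p^*)$.

Here $p^*=np/(n-p)$ if $p<n$, and $p^*=\infty$ otherwise. In both cases $J$ is $C^1$ and weakly lower semicontinuous. Compact embedding and (1.1) give the following property.

**(S)** If $f_k\rightharpoonup f$ in $X$, and either $\limsup J(f_k)\le J(f)$ or $J'(f_k)(f_k-f)\to0$, then $f_k\to f$ in $X$.

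Following [1], we also allow integral constraints. Let $J_j(f)=c_j\int M(|\nabla f|)+\int v_j(x,Rf,f)$ with $v_j$ as above, $c_0=1$, $c_j\ge0$, and $c_j=0$ for $j>s_1$. The problem is
$$J_0(f)\to\min,\qquad J_j(f)\le0\ \ (1\le j\le s_1),\qquad J_j(f)=0\ \ (s_1<j\le s_1+s_2).\tag{1.3}$$

**1.3. Results quoted from the literature.** To a function $f$ we attach
$$\sigma=DF(\nabla f),\qquad \rho=a(|\nabla f|),\qquad g=-\operatorname{div}\sigma .$$
Thus $J'(f)=g+v_f+R^*v_u$. The objects attached to $f_k$ or $\hat f$ carry the same index or hat.

THEOREM 1.1. *Let $f\in X$ and $g\in L^\infty(\Omega)$. Then $f\in C^{1,\alpha}(\overline\Omega)$ for some $\alpha>0$, uniformly for bounded $\|g\|_\infty$* ([2], [3, Corollary 1.4]). *Moreover $\sigma\in H^1(\Omega;\mathbf R^n)$* ([4, Theorem 2.4]).

Consequently, if $f_k\to\hat f$ in $X$ and $J'(f_k)\to0$ in $C^1(\overline\Omega)$, then
$$f_k\to\hat f\quad\text{and}\quad g_k\to\hat g\quad\text{in }C^1(\overline\Omega).\tag{1.4}$$
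Under (E2) one first bounds $f_k$ in $L^\infty$ by the usual bootstrap. A bound in $L^r$ bounds $g_k$ in $L^{r/(\kappa-1)}$, and since $\kappa<p^*$ this lowers $1/r$ by at least a fixed amount.

The critical groups of $J$ at $\hat f$ are $C_k(J,\hat f)=H_k(J^c,J^c\setminus\{\hat f\})$, where $J^c=\{J\le J(\hat f)\}$. We use singular homology over a field $\mathbf K$.

THEOREM 1.2 ([5, Chapter I], [6, Chapter 8]). *Let $0$ be the only critical point of a $C^{1,1}$ function $\varphi$ in a closed ball of $\mathbf R^d$ centred at $0$.*

*(a) The groups $C_k(\varphi,0)$ are constant along $C^1$-continuous paths of such functions on that ball.*

*(b) Every Morse function sufficiently $C^1$-close to $\varphi$ has at least $\dim C_k(\varphi,0)$ critical points of index $k$ in the ball.*

**1.4. The flat set and the second variation.** Let $\hat f$ be a critical point of $J$, and let $V(x)=v_{ff}(x,R\hat f,\hat f)$. The *flat set* is
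$$D=\{x\in\overline\Omega:\ \nabla\hat f(x)=0,\ \hat g(x)=0,\ \nabla\hat g(x)=0\}.$$
We use three alternative conditions.

**(L$_0$)** $V\ge0$ on $D$.

**(L)** $V>0$ on $D$.

**(Z)** $v=-\int_0^f\gamma(s)\,ds$, and there is $q>n$ with $t^{q-1}/M'(t)\to0$ as $t\to0$, such that each zero of $\gamma$ either has $\gamma'<0$ or has a neighbourhood on which
$$|\gamma'|\le L|\gamma|^\beta,\qquad \beta=\frac{q-2}{q-1}.\tag{1.5}$$

Under (Z) we have $\nabla\hat g=\gamma'(\hat f)\nabla\hat f$, so
$$D=\{\nabla\hat f=0,\ \hat g=0\}.\tag{1.6}$$
In that case $D$ splits into the compact sets $D_0=D\cap\{V=0\}$ and $D_+=D\cap\{V>0\}$. Fix a closed neighbourhood $N_0$ of $D_0$ in $\overline\Omega$, disjoint from $D_+$, such that (1.5) holds near $\hat f(N_0)$. When working under (L$_0$) or (L), put $D_0=N_0=\emptyset$ and $D_+=D$.

Let $f\in X\cap C^1(\overline\Omega)$ with $g\in C^1(\overline\Omega)$. Put $\omega=(|\sigma|+|g|)^\beta$ on $N_0$ and $\omega=1$ elsewhere. Increments are measured by
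$$\mathcal N(f,w)=\int_\Omega a(|\nabla f|+|\nabla w|)|\nabla w|^2+\int_\Omega\omega w^2\ \ge\ \int_\Omega M(|\nabla w|).$$

Let $U=\{x\in\overline\Omega:\sigma(x)\ne0\}$. Let $\mathcal T(f)$ consist of the measurable $h$ such that $\zeta h\in H_0^1(\Omega)$ for every Lipschitz $\zeta$ with compact support in $U$, and $\int_U\rho|\nabla h|^2<\infty$. Weighted integrals of $\nabla h$ are taken over $U$.

Let $\mathcal W$ be the Hilbert space of those $h\in\mathcal T(\hat f)$, regarded as functions on $\Omega\setminus D_0$, with
$$\|h\|^2=\int\hat\rho|\nabla h|^2+\int\hat\omega h^2<\infty .$$
Let $H$ be the closure of $C_c^\infty(\Omega)$ in $\mathcal W$, and let $W=\mathcal W\cap W^{1,1}_{\rm loc}(\Omega\setminus D)$. The second variation is the bounded form
$$Q(h)=\int D^2F(\nabla\hat f)\nabla h\cdot\nabla h+B(h),\qquad B(h)=\int\big(Vh^2+2v_{uf}\,h\,Rh+v_{uu}(Rh)^2\big).$$
We write $m$ and $\nu$ for the index and nullity of $Q$ on $H$, and call $\hat f$ *nondegenerate* if $\nu=0$. The *large index* $m^*$ is the supremum of the dimensions of the subspaces of $W$ on which $Q\le0$.

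**1.5. Earlier work.** Lahrech and Addou [1] used Sukhinin's semi-Taylor mappings [7] to ask when second order conditions give a strict $\tau_M$-local minimum. Their control cost is $\|f\|^2_{W^{1,2}}$, and they require a second variation that is coercive in the norm of $X$.

Under (E1) such coercivity fails on every subspace of finite codimension. Indeed, the bumps $h((x-x_0)/\varepsilon)$ stay bounded in $H^1\cap L^\infty$ but not in $X$, and suitable combinations of disjoint bumps satisfy any finite set of linear conditions. We use the cost that belongs to $X$, and assume only positivity of $Q$ in $L^2$ or in $H$. The difficulty is that $Q$ loses ellipticity where $\nabla\hat f=0$.

The same difficulty limits Morse theory for the $p$-Laplacian. For nondegenerate operators the critical groups are estimated in [8, 9]. For $\Delta_p$ with $p>2$, Lancelotti [10] proved that they vanish below the Morse index, and [9, Section 2] records the lack of a general upper estimate. Positive radial solutions were treated in [11].

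The closest work is that of Cingolani, Degiovanni and Sciunzi [12], which covers positive nonlinearities, and sign-changing ones on balls and annuli. For a positive solution with positive right-hand side, Hopf's lemma gives $D=\emptyset$. Theorem 4.1 assumes neither positivity nor symmetry, only (L) or (Z).

Two questions are left open: whether $q>n$ is needed in (Z), and whether $H=W$ under (1.6). The second affects only the upper estimate at degenerate critical points.

## 2. Weighted Poincaré inequalities near the critical set

In Lemmas 2.1–2.3, $f\in X\cap C^1(\overline\Omega)$, $g\in C^1(\overline\Omega)$, and $P=(\partial_j\sigma_i)$. Almost everywhere outside $U$ we have $P=0$, hence $g=0$, hence $\nabla g=0$.

If $h\in\mathcal T(f)$ is bounded, then $h\sigma\in H_0^1$ and the product rule holds. To see this, replace $\sigma$ by $\min\{1,(j|\sigma|-1)_+\}\sigma$ and let $j\to\infty$, using $|\sigma|^2\le C\rho$.

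On $U\cap\Omega$ we have $f\in H^2_{\rm loc}$ and $P=D^2F(\nabla f)D^2f$. In an orthonormal frame whose last vector is $\mathbf n=\sigma/|\sigma|$, this gives
$$P=\begin{pmatrix}T&y\\ \lambda y^{\mathsf T}&z\end{pmatrix},\qquad T=T^{\mathsf T},\quad 1\le\lambda\le\ell,\quad \operatorname{tr}T+z=-g.\tag{2.1}$$

LEMMA 2.1. *Let $|\nabla f|\le\delta\le1$ on a relatively open set $G\subset\overline\Omega$, let $h$ have compact support in $G$, and let $c>0$. Assume one of the following:*

*(a) $h\in\mathcal T(f)$, and $g\ge c$ on $G$ or $g\le-c$ on $G$;*

*(b) $h\in H_0^1(\Omega)$, and $\partial_eg\ge c$ on $G$ for some unit vector $e$.*

*Then $\int h^2\le C\delta\int\rho|\nabla h|^2$, where $C$ depends only on $c$ and $M$.*

*Proof.* (a) By truncation we may take $h$ bounded. Since $\int\operatorname{div}(h^2\sigma)=0$, we have $c\int h^2\le2\int|h||\sigma||\nabla h|$. Now use $|\sigma|^2\le a(1)\delta^2\rho$.

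(b) By density we may take $h\in C_c^\infty(G\cap\Omega)$. Let $f^t$ and $g^t$ be the difference quotients in the direction $e$. For small $t$, near $\operatorname{supp}h$, we have $|f^t|\le\delta$ and $-\operatorname{div}(A_t\nabla f^t)=g^t$. The matrices $A_t$ are symmetric and nonnegative, and tend uniformly to $D^2F(\nabla f)$. Testing with $h^2/(f^t+2\delta)$ and completing the square gives Picone's inequality
$$\int\frac{g^t\,h^2}{f^t+2\delta}\le\int A_t\nabla h\cdot\nabla h .$$
As $t\to0$ we get $\frac c{3\delta}\int h^2\le\ell\int\rho|\nabla h|^2$. ■

The next inequality holds across the flat set. The range of $\beta$ and the use of $(\operatorname{tr}T)^2\le(n-1)|T|^2$ come from Sarsa's estimate for $p$-harmonic functions [13]. Working with the stress field $\sigma$ follows [4].

LEMMA 2.2. *Let $\frac{n-2}{n-1}<\beta<1$. There is $r\ge1$, depending only on $\Omega,\ell,\beta$, with the following property. Put $S=(|\sigma|^2+r^2g^2)^{1/2}$. If $h\in\mathcal T(f)$ and $r^2|\nabla g|\le S$ on $\{h\ne0\}$, then*
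$$\int S^\beta h^2\le r^2\int|\sigma|^\beta|\nabla h|^2 .$$

*Proof.* We may assume that $h$ is bounded and the right-hand side is finite. Constants below do not depend on $r\geq 1$ or $\varepsilon>0$. Put $\phi=(S^2+\varepsilon^2)^{(\beta-2)/4}$, $Y=\phi h\sigma\in H_0^1$, and
$$I_0=\int\phi^2S^2h^2,\qquad I_1=\int|\sigma|^\beta|\nabla h|^2,\qquad I_2=\int\phi^2|P|^2h^2 .$$
Almost everywhere outside $U$ we have $\nabla Y=0$. On $U$,
$$\nabla Y=\phi h\,(I-b\,\mathbf n\otimes\mathbf n)P+Z,\qquad b=\Big(1-\frac\beta2\Big)\frac{|\sigma|^2}{S^2+\varepsilon^2}.$$
Since $r|g|\le S$ and $r^2|\nabla g|\le S$, the remainder satisfies $|Z|\le|\sigma|^{\beta/2}|\nabla h|+|Y|/r$.

Let $\mathsf q(K)=\operatorname{tr}(K^2)-(\operatorname{tr}K)^2$ and $k=2(1-b)\in[\beta,2]$. By (2.1),
$$\mathsf q\big((I-b\,\mathbf n\otimes\mathbf n)P\big)=|T|^2+(k-1)(\operatorname{tr}T)^2+k\lambda|y|^2+kg\operatorname{tr}T .$$
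The sum of the first two terms is at least $\big(1-(1-\beta)(n-1)\big)|T|^2$, and this coefficient is positive. As $z=-g-\operatorname{tr}T$, the whole expression is at least $c|P|^2-Cg^2$.

For every $Y\in H_0^1$ we have $\int\mathsf q(\nabla Y)=0$. Together with Young's inequality and $\|Y\|_2^2\le I_0$, this gives $I_2+\|\nabla Y\|_2^2\le C(I_1+I_0/r^2)$. Put $\Lambda=I_0+r^2I_1$. Poincaré's inequality then yields
$$I_2+\|Y\|_2^2\le C\Lambda/r^2.\tag{2.2}$$

We now use the equation. Since $g=-\operatorname{div}\sigma$,
$$I_0=\|Y\|_2^2+r^2\int\phi^2g^2h^2=\|Y\|_2^2+r^2\int\sigma\cdot\nabla(\phi^2gh^2).$$
Where $h\neq0$ we have $r^2|\nabla(\phi^2g)|\le\phi^2(3S+2r|P|)$. Also $\phi^2|\sigma|S\le|\sigma|^\beta$. Hölder's inequality and (2.2) give
$$I_0\le\|Y\|_2^2+\|Y\|_2\big(3I_0^{1/2}+2rI_2^{1/2}\big)+2rI_1^{1/2}\|Y\|_2^{1/2}I_0^{1/4}\le Cr^{-1/2}\Lambda .$$
Choose $r$ so that $Cr^{-1/2}\le\frac12$. Then $I_0\le r^2I_1$, and we let $\varepsilon\to0$. ■

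The following is a version of an estimate of Damascelli and Sciunzi [14].

LEMMA 2.3. *There is $s>1$ such that $1/\rho\in L^s(K)$ for every compact $K\subset\Omega$ on which $|\sigma|+|g|\ge c>0$. The bound is uniform for $f$ and $g$ bounded in $C^1$.*

*Proof.* Fix $b\in(1-1/\ell,1)$ and $\zeta\in C_c^\infty(\Omega)$, and put $\psi=\zeta^2(|\sigma|+\varepsilon)^{-b}$. Integration by parts gives
$$\int\big(\psi\operatorname{tr}P^2+P\sigma\cdot\nabla\psi\big)=\int\operatorname{div}\sigma\,\operatorname{div}(\psi\sigma)=\int\psi\,\sigma\cdot\nabla g .$$
By (2.1), $P\sigma\cdot\nabla|\sigma|=|\sigma|(\lambda|y|^2+z^2)\le|\sigma|\operatorname{tr}P^2$, and $|P|^2\le C\operatorname{tr}P^2$. Absorbing the term that contains $\nabla\zeta$, we get $\int\psi|P|^2\le C$. Since $g^2\le n|P|^2$, it follows that $\int_K|\sigma|^{-b}\le C$. Finally $1/\rho\le C|\sigma|^{1/\ell-1}$. ■

Call a sequence $(f_k)$ *admissible* if $f_k\to\hat f$ in $X$, $\psi_k=J'(f_k)\to0$ in $C^1(\overline\Omega)$, and
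$$|\psi_k|+|\nabla\psi_k|\le\varepsilon_k(|\sigma_k|+|g_k|)\ \text{ on }N_0,\qquad\varepsilon_k\to0 .$$
The constant sequence $\hat f$ is admissible.

THEOREM 2.1. *Let $(f_k)$ be admissible, and let $h_k\in H_0^1(\Omega)$ satisfy $\int\rho_k|\nabla h_k|^2+\int\omega_kh_k^2\le1$. Along a subsequence there is $h\in\mathcal W$ such that:*

*(a) $\zeta h_k\rightharpoonup\zeta h$ in $H_0^1$ for every Lipschitz $\zeta$ with compact support in $\hat U$;*

*(b) $\omega_k^{1/2}h_k\to\hat\omega^{1/2}h$ weakly in $L^2(\Omega)$, and strongly outside every neighbourhood of $D_+$.*

*If (1.6) holds, then $W$ is closed and $h\in W$. In that case the conclusions also hold for $f_k=\hat f$ and $h_k\in W$.*

*Proof.* By (1.4), Rellich's theorem and a diagonal argument, we may assume (a), with $h_k\to h$ almost everywhere in $\hat U$ and in $L^2$ on its compact subsets. We may also assume $h_k\rightharpoonup h$ in $L^2(\Omega\setminus N_0)$. The set $\Omega\setminus(\hat U\cup D)$ is null, so this defines $h$ on $\Omega\setminus D_0$. By lower semicontinuity, $h\in\mathcal W$.

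We have $\omega_k\to\hat\omega$ uniformly, and $\hat\omega=0$ on $D_0$. So the strong convergence in (b) holds for the truncations of $h_k$ at any height $j$. Put $y_k=(|h_k|-j)_+$. It remains to show that each point of $\overline\Omega\setminus D_+$ has a neighbourhood $G$ with
$$\lim_{j\to\infty}\limsup_{k\to\infty}\int_G\omega_ky_k^2=0.\tag{2.3}$$
This is clear at points of $\hat U$.

Let $x_0\notin\hat U\cup D$. Near $x_0$ and for large $k$, the weight $\omega_k$ is bounded below, and $g_k$ satisfies one of the conditions of Lemma 2.1 with a fixed $c$. Let $\zeta$ be a cut-off function for this neighbourhood. Let $\chi$ be a cut-off function equal to $1$ near $\{\nabla\hat f=0\}$ and supported in $\{|\nabla\hat f|<\delta/2\}$. Lemma 2.1, applied to $\zeta\chi y_k$, gives for large $k$
$$\int\zeta^2y_k^2\le C\delta+C_\delta\int_{\operatorname{supp}(1-\chi)}y_k^2 .$$
The last integral is over a compact subset of $\hat U$. Letting $k\to\infty$, $j\to\infty$ and $\delta\to0$, in this order, proves (2.3).

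There remains $D_0$, which occurs only under (Z). Note that $1-\beta=1/(q-1)$, and that $q>n$ means $\beta>\frac{n-2}{n-1}$. Given $\varepsilon>0$, there is a neighbourhood $G_0\subset N_0$ of $D_0$ on which, for large $k$,
$$|\nabla f_k|\le\varepsilon|\sigma_k|^{1-\beta},\qquad\text{that is,}\qquad|\sigma_k|^\beta\le\varepsilon\rho_k .$$
Since $g_k=\gamma(f_k)+\psi_k$, condition (1.5) gives on $G_0$
$$|\nabla g_k|\le(2L\varepsilon+\varepsilon_k)(|\sigma_k|+|g_k|).$$
Let $\chi$ now be a cut-off function supported in $G_0$ and equal to $1$ near $D_0$. For small $\varepsilon$, Lemma 2.2 applies to $\chi y_k$ and yields
$$\int_{N_0}\omega_ky_k^2\le C\varepsilon+C_\varepsilon\int_{N_0\cap\operatorname{supp}(1-\chi)}y_k^2 .$$
The last domain is compact and disjoint from $D$, so it is covered by the previous cases. This proves (2.3).

Finally assume (1.6). Lemma 2.3 and Hölder's inequality bound $h_k$ in $W^{1,s'}_{\rm loc}(\Omega\setminus D)$ for some $s'>1$. Hence $h\in W$, and the same bound shows that $W$ is closed. Under (1.6), Lemma 2.1(b) is never needed. The other two inequalities hold in $\mathcal T(\hat f)$, so the proof applies to $h_k\in W$. ■

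## 3. Sufficient conditions of local minimum

The next lemma plays the role of the lower semi-Taylor property in [1, 7]. The base point is allowed to move, which will be needed in Section 4.

LEMMA 3.1. *Assume (L$_0$) or (Z). Let $(f_k)$ be admissible and let $0\ne w_k\to0$ in $X$. Put*
$$t_k^2=\mathcal N(f_k,w_k),\qquad h_k=\frac{w_k}{t_k},\qquad r_k=\frac{J(f_k+w_k)-J(f_k)-J'(f_k)w_k}{t_k^2}.$$
*Along a subsequence, $h_k$ has a limit $h$ as in Theorem 2.1, and $\liminf r_k\ge\frac12Q(h)$.*

*If $h=0$ and $\limsup r_k\le0$, then*
$$\int_\Omega a(|\nabla f_k|+|\nabla w_k|)|\nabla h_k|^2+\int_{\Omega\setminus N_0}|V|h_k^2\to0.\tag{3.1}$$
*This cannot happen under (L) or (Z).*

*Proof.* By Taylor's formula $r_k=\mathcal A_k+\mathcal B_k$, where
$$\mathcal A_k=\int_\Omega\int_0^1(1-s)D^2F(\nabla f_k+s\nabla w_k)\nabla h_k\cdot\nabla h_k\,ds\,dx$$
and $\mathcal B_k$ is the corresponding term for $v$. We may assume $\nabla w_k\to0$ almost everywhere. Egorov's theorem and Theorem 2.1(a) give
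$$\liminf\mathcal A_k\ge\frac12\int D^2F(\nabla\hat f)\nabla h\cdot\nabla h.$$

Let $\Omega_k=\{|w_k|+|Rw_k|>\delta_k\}$, where $\delta_k\to0$ slowly. Under (E1) we can make $\Omega_k$ empty. Under (E2) we have $t_k^2\ge c\|w_k\|_X^p$, so
$$\int_{\Omega_k}(1+|w_k|+|Rw_k|)^{\kappa-2}(|w_k|+|Rw_k|)^2\le C\delta_k^{2-\kappa}\|w_k\|_X^\kappa=o(t_k^2).$$
Thus $\Omega_k$ is negligible. Outside it, the second derivatives of $v$ in $\mathcal B_k$ converge uniformly to their values at $\hat f$. They may be replaced by these values outside any neighbourhood $G\subset N_0$ of $D_0$, because $h_k$ is bounded in $L^2$ there.

On $G$ we use (1.5), which makes $|\gamma|^{1/(q-1)}$ locally Lipschitz. Hence
$$|\gamma'(f_k+sw_k)|\le C(\omega_k+|w_k|^{q-2})\quad\text{on }G\setminus\Omega_k.\tag{3.2}$$
Since $t^q=o(M(t))$ as $t\to0$, the modular Poincaré inequality gives $\int_{G\setminus\Omega_k}|w_k|^q=o(t_k^2)$. Also $\int_G\omega_kh_k^2\to\int_G\hat\omega h^2$, which tends to zero as $G$ shrinks to $D_0$.

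Theorem 2.1(b) and the compactness of $R$ now give
$$r_k=\mathcal A_k+\tfrac12B(h)+\tfrac12\int_{\Omega\setminus N_0}V(h_k-h)^2+o(1).$$
In the last integral $V$ may be replaced by $|V|$, because $V\ge0$ on $D_+$ and the convergence is strong away from $D_+$. The first assertion follows, and (3.1) follows from (1.1).

Under (L) or (Z), $V$ is bounded below by a positive constant near $D_+$. Then (3.1) and Theorem 2.1(b) give $\mathcal N(f_k,w_k)/t_k^2\to0$, whereas this quotient equals $1$. ■

Let $\hat f$ be feasible for (1.3). Suppose there are multipliers with
$$\lambda_j\ge0\ \ (0\le j\le s_1),\qquad \lambda_jJ_j(\hat f)=0\ \ (j\ge1),\qquad \sum_j\lambda_jc_j=1,$$
such that $\hat f$ is a critical point of the Lagrange function $J=\sum_j\lambda_jJ_j$. This function has the form (1.2), and $D,V,Q$ refer to it. Each $J_j'(\hat f)$ is continuous on $L^2$.

The critical cone $\mathcal C$ consists of the $h\in H$ with $J_j'(\hat f)h\le0$ for $j=0$ and for the active inequalities, and $J_j'(\hat f)h=0$ for $j>s_1$. Without constraints, $\mathcal C=H$.

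THEOREM 3.1. *Suppose that one of the following holds:*

*(i) (L$_0$), and $Q(h)\ge\alpha\|h\|_2^2$ on $\mathcal C$ for some $\alpha>0$;*

*(ii) (L), and $Q>0$ on $\mathcal C\setminus\{0\}$;*

*(iii) (Z), there are no constraints, and $Q>0$ on $H\setminus\{0\}$.*

*Then there is $c>0$ such that*
$$J_0(f)\ge J_0(\hat f)+c\,\mathcal N(\hat f,f-\hat f)$$
*for all feasible $f$ near $\hat f$ in $X$. If also $v_0\ge-C(1+M(u)+M(f))$, this holds in a $\tau_M$-neighbourhood, so $\hat f$ is a strict $\tau_M$-local minimum point.*

*In particular, without constraints and under (L$_0$), the inequality $J_0(f)\ge J_0(\hat f)+c\|f-\hat f\|_2^2$ holds near $\hat f$ in $X$ for some $c>0$ if and only if $Q$ is $L^2$-coercive on $C_c^\infty(\Omega)$.*

*Proof.* Suppose there are feasible $\hat f+w_k$, with $w_k\to0$ in the relevant topology, such that $J_0(\hat f+w_k)-J_0(\hat f)<t_k^2/k$, where $t_k^2=\mathcal N(\hat f,w_k)$.

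In the case of $\tau_M$, the lower bound on $v_0$ and the estimate $t_k^2\le C(1+\int M(|\nabla w_k|))$ show that $w_k$ is bounded in $X$. Property (S) for $J_0$ then gives $w_k\to0$ in $X$.

Apply Lemma 3.1 with $f_k=\hat f$. The limit $h$ lies in $H$, and feasibility gives $\limsup r_k\le0$. Hence $Q(h)\le0$.

In cases (i) and (ii), convexity of $F$ gives
$$J_j(\hat f+w_k)-J_j(\hat f)\ge J_j'(\hat f)w_k-Ct_k^2,$$
with equality up to $O(t_k^2)$ when $c_j=0$. So $h\in\mathcal C$ in all three cases, and therefore $h=0$. This contradicts Lemma 3.1 in cases (ii) and (iii).

In case (i), (3.1) gives $Q(h_k)\to0$ and $\|h_k\|_2\to1$. Since $h_k\rightharpoonup0$ in $H$, the orthogonal projection of $h_k$ onto $\bigcap_j\ker J_j'(\hat f)\subset\mathcal C$ differs from $h_k$ by $o(1)$. This contradicts coercivity.

For the converse in the last statement, expand $J_0(\hat f+th)$ at $t=0$ for $h\in C_c^\infty(\Omega)$. ■

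## 4. Finite-dimensional reduction and critical groups

Reduction by minimization along fibres is used in [9, 10]. Here it rests on the uniform inequality (4.1) below, which replaces uniform ellipticity.

THEOREM 4.1. *Let $\hat f$ be a critical point of (1.2) satisfying (L) or (Z).*

*(a) There are $d<\infty$ and a continuous injection $\Gamma$ from a neighbourhood of $0\in\mathbf R^d$ into $X$, with $\Gamma(0)=\hat f$, such that $\varphi=J\circ\Gamma$ is of class $C^{1,1}$. The map $\Gamma$ matches the critical points of $\varphi$ near $0$ with those of $J$ near $\hat f$, and*
$$C_k(J,\hat f)\cong C_k(\varphi,0)\quad\text{for all }k.$$

*(b) The function $\varphi$ is twice differentiable at $0$, and $\varphi''(0)$ has index $m$ and nullity $\nu$. In particular $m$ and $\nu$ are finite.*

*(c) If $\nu=0$, then $\hat f$ is an isolated critical point, $C_m(J,\hat f)\cong\mathbf K$, and the other critical groups vanish.*

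*(d) If (1.6) holds, as it does under (Z), then $m^*$ is finite and one can take $d=m^*$. If in addition $\hat f$ is isolated, then $C_k(J,\hat f)=0$ unless $m\le k\le m^*$.*

*Proof.* **Step 1: a uniform inequality.** Choose an $L^2$-orthonormal sequence $e_i\in C_c^\infty(\Omega\setminus D_0)$ that separates the elements of $L^2_{\rm loc}(\Omega\setminus D_0)$. If this open set is empty, take $d=0$ throughout. Let $E_d=\operatorname{span}(e_1,\dots,e_d)\cong\mathbf R^d$, and let $\pi=\pi_d$ be the $L^2$-projection onto $E_d$.

We claim that for every large $d$ there are $c,C,\varrho>0$ such that
$$J(f+w)-J(f)-J'(f)w\ge c\,\mathcal N(f,w)-C|\pi w|^2\tag{4.1}$$
whenever $J'(f)\in E_d$, $\|f-\hat f\|_X<\varrho$ and $\|w\|_X<\varrho$.

Suppose this fails for a sequence $d_k\to\infty$. For fixed $d$, if $f\to\hat f$ with $J'(f)\in E_d$, then $J'(f)\to0$ in $C^1$. By (1.4), $|\sigma|+|g|$ then stays bounded below on $N_0\cap\bigcup_{i\le d}\operatorname{supp}e_i$. We can therefore choose counterexamples with $(f_k)$ admissible, $w_k\to0$, and
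$$r_k<1/k-k|\pi_{d_k}h_k|^2 .$$
By Lemma 3.1, $r_k$ is bounded below along a subsequence. Hence $\int he_i=0$ for every $i$, so $h=0$. This contradicts the last assertion of that lemma.

**Step 2: the reduced function.** Let $X_0=\ker\pi$. For small $z\in E_d$, minimize $J(\hat f+z+w)$ over $w\in X_0$ with $\|w\|_X\le\varrho/4$. By (4.1) at $\hat f$ and the uniform continuity of $J$ on bounded sets, the minimizers tend to $0$ as $z\to0$. We obtain points $\Gamma(z)$ with
$$\pi(\Gamma(z)-\hat f)=z,\qquad \mu(z):=J'(\Gamma(z))\in E_d .$$

Let $f,f'$ lie within $\varrho/2$ of $\hat f$, with $\mu=J'(f)$ and $\mu'=J'(f')$ in $E_d$. Put $w=f'-f$. Adding (4.1) at $f$ and at $f'$ gives
$$c\,\mathcal N(f,w)\le(\mu'-\mu)\cdot\pi w+2C|\pi w|^2 .$$
Testing $J'(f')-J'(f)$ with the $e_i$ gives $|\mu'-\mu|\le C\mathcal N(f,w)^{1/2}$. Here we use, for small $\varrho$, that $f,f'$ are bounded in $C^1$ and that $\omega$ is bounded below on $\operatorname{supp}e_i$. Therefore
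$$\mathcal N(f,f'-f)^{1/2}+|\mu'-\mu|\le C|\pi(f'-f)|.\tag{4.2}$$

Thus $\Gamma$ is continuous and parametrizes all $f$ near $\hat f$ with $J'(f)\in E_d$, and $\mu$ is Lipschitz. By Theorem 1.1, $\Gamma$ is also continuous into $C^1(\overline\Omega)$. Using (4.1) in both directions,
$$|\varphi(z')-\varphi(z)-\mu(z)\cdot(z'-z)|\le C|z'-z|^2.$$
So $\nabla\varphi=\mu$, and the critical points correspond.

**Step 3: the critical groups.** For $z$ in a small closed ball and $w\in X_0$ with $\|w\|_X\le\varrho/4$, put $j(z,w)=J(\Gamma(z)+w)-\varphi(z)$. By (4.1), $j\ge c\int M(|\nabla w|)$. By (4.2), $\partial_wj\ne0$ for $w\ne0$. By (S), $\|\partial_wj\|$ is bounded away from zero on each set $\{j\ge\varepsilon\}$.

Fix $\eta>0$ so small that $\|w\|_X\le\varrho/8$ on $\{j\le\eta\}$. On $\{w\ne0\}$ take a normalized pseudo-gradient field for $j$ in the variable $w$, locally Lipschitz in $(z,w)$, and multiply it by $\|w\|_X$.

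The descending flow preserves $z$, does not increase $J$, and extends continuously by fixing $\{w=0\}$. It makes $j$, and hence $w$, tend to zero uniformly on $\{j\le\eta\}$. So it defines a strong deformation retraction of this neighbourhood of $\hat f$ onto the image of $\Gamma$. Every point of $J^c\setminus\{\hat f\}$ in the neighbourhood has $z\ne0$, and so avoids $\hat f$ during the deformation. Excision completes the proof of (a).

**Step 4: the Hessian.** In (4.1) take $f=\hat f$ and $w=th$ with $h\in C_c^\infty(\Omega)$, and let $t\to0$. By density, $Q(h)\ge2c\|h\|^2-2C|\pi h|^2$ on $H$. So for each $z$ there is a unique $h_z\in H$ with $\pi h_z=z$ that is $Q$-orthogonal to $H\cap\ker\pi$. The form $z\mapsto Q(h_z)$ has index $m$ and nullity $\nu$.

Let $z_k\to0$ with $z_k/|z_k|\to z$, and put $h_k=(\Gamma(z_k)-\hat f)/|z_k|$. By (4.2), along a subsequence, $h_k\rightharpoonup h$ in $H$ and $\mu(z_k)/|z_k|\to\mu_*$.

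For $\xi\in C_c^\infty(\Omega)$, the quotient $|z_k|^{-1}(J'(\Gamma(z_k))-J'(\hat f))\xi$ is a bilinear expression in $(h_k,\xi)$ whose coefficients converge uniformly to those of $Q$. Two regions need attention in passing to the limit:

- On $\{|\nabla\hat f|<\delta\}$, the principal part is at most $Ca(2\delta)^{1/2}$ for large $k$, by (4.2) and the Cauchy–Schwarz inequality.
- On a small neighbourhood of $D_0$, the lower order part is small by the same argument, using (3.2) and $V=0$ on $D_0$.

Hence $Q(h,\xi)=\mu_*\cdot\pi\xi$ for all such $\xi$. It follows that $h=h_z$ and $\mu_*\cdot z'=Q(h_z,h_{z'})$ for all $z'$. So $\mu$ is differentiable at $0$, with $\varphi''(0)(z,z')=Q(h_z,h_{z'})$. This proves (b).

If $\nu=0$, the functions $(1-t)\varphi(z)+\frac t2Q(h_z)$, $0\le t\le1$, have $0$ as their only critical point in a fixed ball. Theorem 1.2(a) gives (c).

**Step 5: the degenerate case.** Assume (1.6), and take a small neighbourhood $N_+$ of $D_+$ on which $V$ is bounded below by a positive constant. The form
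$$\int D^2F(\nabla\hat f)\nabla h\cdot\nabla h+\int_{N_+}Vh^2+\int_{\Omega\setminus N_+}\hat\omega h^2$$
is coercive on $W$. By Theorem 2.1, it differs from $Q$ by a compact form. So $m^*<\infty$, and $Q+\sum_{i\le m^*}l_i^2$ is coercive on $W$ for some independent functionals $l_i\in W^*$.

The functionals $h\mapsto\int he$ with $e\in C_c^\infty(\Omega\setminus D_0)$ separate points, so they are dense in $W^*$. We can therefore find orthonormal $e_1,\dots,e_{m^*}$ such that $Q$ is positive definite on $W\cap\ker\pi$.

Repeat Step 1 with these fixed functions. The limit $h$ lies in $W\cap\ker\pi$ and satisfies $Q(h)\le0$. So $h=0$, and we reach the same contradiction. Thus $d=m^*$ is possible.

Next choose an $m$-dimensional space $Y\subset C_c^\infty(\Omega)$ on which $Q$ is negative definite. The map $\pi$ is injective on $Y$. Since $J$ is $C^2$ on $X\cap C^1(\overline\Omega)$, for small $z$ and small $h\in Y$ we have
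$$\varphi(z+\pi h)\le J(\Gamma(z)+h)\le\varphi(z)+\nabla\varphi(z)\cdot\pi h-c|\pi h|^2 .$$
This concavity survives mollification and the addition of a linear function. So near $0$, $\varphi$ is a $C^1$-limit of Morse functions whose critical points all have index in $[m,m^*]$. Theorem 1.2(b) gives (d). ■

In the following cases the hypotheses can be checked from the data, with no knowledge of the solution. Part (c) is a perturbation theorem in the spirit of Marino and Prodi [15], in which the degenerate operator is left unchanged.

THEOREM 4.2. *Let $p>2$ and $n\ge2$. Consider $-\Delta_pf=\gamma(x,f)$ for $f\in W_0^{1,p}(\Omega)$, where $\gamma\in C^1(\overline\Omega\times\mathbf R)$. If $p\le n$, assume $|\partial_s\gamma(x,s)|\le C(1+|s|)^{\kappa-2}$ for some $\kappa<p^*$.*

*(a) If $\partial_s\gamma<0$ wherever $\gamma=0$ and $\nabla_x\gamma=0$, then Theorem 4.1(a)–(c) holds at every solution.*

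*(b) If $\gamma=|s|^{q-2}s$ with $\max\{p,n\}<q<p^*$, then Theorem 4.1(a)–(d) holds at every solution.*

*(c) Let $\gamma$ be independent of $x$, with no condition on its zeros, and let $K>0$. There are smooth $\psi$, arbitrarily small in $C^1$, such that $-\Delta_pf=\gamma(f)+\psi$ has finitely many solutions with $\|f\|_X\le K$. Each is nondegenerate and has the critical groups of Theorem 4.1(c).*

*Proof.* Where $\nabla\hat f=0$ we have $\nabla\hat g=\nabla_x\gamma(x,\hat f)$. So the hypothesis of (a) implies (L). The hypothesis of (b) implies (Z).

For (c), first add the term $\varepsilon x_1$ to $\gamma$. Then $D=\emptyset$ at every solution, and this persists under further perturbations $\psi(x)$ that are small in $C^1$. By (S), the solutions of norm at most $K$ form a compact set. Cover it by finitely many reductions, using one large space $E_d$ for all of them.

For small $\mu_0\in E_d$, every solution of norm at most $K$ with $\psi=\varepsilon x_1+\mu_0$ has the form $\Gamma(z)$ with $\mu(z)=\mu_0$ in one of these reductions. The maps $\mu$ are Lipschitz. By the area formula, for almost every $\mu_0$ they are differentiable with invertible derivative at every such $z$.

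Step 4 applies at $\Gamma(z)$, because (4.1) and (4.2) hold there. So these solutions are nondegenerate, hence isolated, hence finite in number. ■

REMARK. The condition on the flat set cannot be dropped from Theorem 3.1 or Theorem 4.1, even for polynomial data. Let $\Omega$ be the unit ball, and take
$$M(t)=\frac{t^4}4,\qquad \hat f=\frac{|x|^2-1}2,\qquad v=(n+2)|x|^2f-\frac\lambda2\big(f-\hat f(x)\big)^2 .$$
Then $\hat f$ is a critical point, $D=\{0\}$ and $V=-\lambda$. Moreover
$$J(\hat f+h)-J(\hat f)=\tfrac12Q(h)+\int\Big((x\cdot\nabla h)|\nabla h|^2+\tfrac14|\nabla h|^4\Big),\tag{4.3}$$
$$Q(h)=\int\big(|x|^2|\nabla h|^2+2(x\cdot\nabla h)^2-\lambda h^2\big).$$
By Hardy's inequality $\int(x\cdot\nabla h)^2\ge\frac{n^2}4\int h^2$, the form $Q$ is coercive on $H$ whenever $\lambda<\lambda_*=3n^2/4$.

Take $\lambda=\lambda_*$ and a radial Lipschitz function $h$ with compact support in $\mathbf R^n$. The right-hand side of (4.3), integrated over $\mathbf R^n$, is a positive multiple of
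$$\int_0^\infty\Big(\tfrac32\big(rh'+\tfrac n2h\big)^2+rh'^3+\tfrac14h'^4\Big)r^{n-1}\,dr .$$
Choose $h=\frac6n+\frac32(1-r^2)$ for $r\le1$, and $h=\frac6nr^{-n/2}(1-\log r/\log T)_+$ for $r\ge1$. As $T\to\infty$ the integral tends to
$$\frac{27(n+4)}{4n(n+2)}-\frac{81}{n+4}+\frac{81}{2(n+4)} .$$
This is negative for every $n\ge2$, since $(n+4)^2<6n(n+2)$.

Fix a large $T$, and then $\lambda<\lambda_*$ so close to $\lambda_*$ that the value remains negative. The functions $h_\varepsilon(x)=\varepsilon^2h(x/\varepsilon)$ are supported in $\Omega$ for small $\varepsilon$ and tend to zero in $W^{1,\infty}$. The rescaling multiplies every term of (4.3) by $\varepsilon^{n+4}$, so $J(\hat f+h_\varepsilon)<J(\hat f)$. Thus $Q$ is coercive and $m=\nu=0$, yet $\hat f$ is not a local minimum and $C_0(J,\hat f)=0$.
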